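# Long-time estimation errors for dependent initial samples

Claude

*Autonomous unpublished manuscript*

**Abstract:** Stratification of an initial sample of $n$ particles makes the bias and the mean-square error of smooth functionals $o(1/n)$ at any fixed time. We ask how long this gain can last when the particles are moved by a homeomorphism of a compact metric space and the sampled measure is invariant and ergodic. If the entropy $h$ is positive and finite, independent strata can keep the gain for about $(\ln n)/h$ steps and no longer. With arbitrary dependence, it can be kept forever for all twice continuously differentiable functionals if and only if the system is a finite extension of a rotation. For linear functionals only the Pinsker factor matters. In particular, every K-automorphism admits time-uniform variance $o(1/n)$ for all square-integrable integrands, but some quadratic functional must then have a bias that is not $O(1/n)$. For a horocycle map on a compact quotient, time-uniform variance $o(1/n)$ for all smooth integrands is attainable if and only if the lattice is arithmetic.

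**Keywords and phrases:** Non-linear functionals, stratification, self-joinings, entropy, horocycle flow.

---

## 1 Introduction

An example will show what is being asked. Let $D=\mathbb R^2/\mathbb Z^2$, let $\mu$ be the Lebesgue measure, and let $\theta x=Ax$ with $A=\begin{pmatrix}2&1\\1&1\end{pmatrix}$. Then $\mu$ is a stationary solution of the evolution equation $\mu_{t+1}=\mu_t\circ\theta^{-1}$. A particle method draws points $\zeta_1,\dots,\zeta_n$ and replaces $\mu_t$ by

$$\xi_t=\frac1n\sum_{i=1}^n\delta_{\theta^t\zeta_i},\qquad t=0,1,2,\dots \tag{1}$$

Nothing is simulated after time zero, so the whole error comes from the initial sample.

Let $n=b^2$, cut $D$ into $n$ equal squares, and take an independent uniform point in each. For $f(x)=e^{2\pi i\langle l,x\rangle}$ with $l\ne0$,

$$n\,\mathbf E\Big|\int f\,d\xi_t\Big|^2=1-\prod_{j=1}^2\left(\frac{\sin(\pi l_j(t)/b)}{\pi l_j(t)/b}\right)^2,\qquad l(t)=A^tl .$$

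For fixed $t$ this tends to zero as $n\to\infty$. But $l(t)$ grows exponentially, and after a number of steps of order $\ln n$ the right-hand side is close to $1$, its value for independent points.

Now use the same random displacement in all the squares. The sample becomes a shifted grid, which $\theta$ maps to another shifted grid. The law of $\xi_t$ does not depend on $t$, and for smooth $f$ the variance is $o(1/n)$ at all times. So the loss of accuracy depended on how the sample was drawn.

Golyandina and Nekrutkin (2000) studied the error caused by the initial sample for smooth functionals $F$ of a measure. They proved that the bias and the mean-square error are both $o(1/n)$ if the sample is exchangeable, has marginals $\mu$, and has the pair law

$$\mathcal P_2^{(n)}=\frac{n+1}{n}\,\mu\otimes\mu-\frac1n\,\nu_n+o(1/n), \tag{2}$$

where the probability measures $\nu_n$ converge weakly to the diagonal measure and the remainder is measured in total variation. They also showed that stratification gives (2). In their work the time is fixed and absorbed into $F$. Our question is: *how long can the gain last, and for which dynamics can some dependent sample make it last forever?* We consider any homeomorphism $\theta$ of a compact metric space with an ergodic invariant measure $\mu$.

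Section 2 gives the definitions and auxiliary facts, and Section 3 the general results. By Theorem 3.1, the best choice of independent strata works for about $(\ln n)/h$ steps when the entropy $h$ is positive and finite.

Theorem 3.2 allows arbitrary dependence. Errors $o(1/n)$ can be achieved uniformly in time for all smooth $F$ exactly when $\theta$ is, up to null sets, a finite-to-one extension of a rotation of a compact group. For every other system, samples whose variance stays $o(1/n)$ for all continuous integrands have, for some quadratic functional, a bias that is not even $O(1/n)$. They are then worse than independent sampling for that functional.

Theorem 3.3 treats linear functionals. Up to $o(1/n)$, the best time-uniform variance of $f$ equals that of its projection on the Pinsker factor, the largest factor of zero entropy. Thus entropy shortens the life of independent strata, while the only obstacle for general samples lies in the zero-entropy part of the system.

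Section 4 shows that this obstacle does occur. Horocycle maps on compact quotients $\Gamma\backslash PSL_2(\mathbb R)$ all have zero entropy and countable Lebesgue spectrum. If $\Gamma$ is arithmetic, the variance can be made $o(1/n)$ forever for all smooth integrands. If it is not, there is a smooth complex integrand for which no sample of any size improves on independent sampling uniformly in time. We do not classify all zero-entropy systems in this respect, and we make no claim about the cost of simulating our samples.

The nearest earlier work concerns random dynamics, where the noise can be stratified afresh at each step. This is the idea of Array-RQMC (L'Ecuyer, Lécot and Tuffin (2008)) and of the antithetic couplings of Craiu and Meng (2005). Fixed-time error bounds for methods of this kind are given by Gerber and Chopin (2015) and Du, Dick, Pan and Zhu (2026). Gerber (2025) proves time-uniform almost sure convergence for a one-dimensional Gaussian filtering model. We borrow the Array-RQMC idea in Theorem 3.3 and apply it to a Markov chain that encodes the deterministic system. Theorem 3.1 is a source coding argument, close to the entropy formula of Katok (1980).

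The arithmetic samples consist of Hecke points. These were used for integration by Lubotzky, Phillips and Sarnak (1986), see also Clozel, Oh and Ullmo (2001). Their role as horocycle joinings is known from Ratner (1983) and Bourgain, Sarnak and Ziegler (2013). Norm bounds for a single Hecke operator give at best the Monte Carlo order. We gain more by summing over many determinants and applying Poisson summation, the classical device of Godement and Jacquet (1972).

---

## 2 Samples, functionals and factors

Throughout, $D$ is a compact metric space, $H$ is the set of its Borel probability measures with the weak topology, $\theta$ is a homeomorphism of $D$, and $\mu\in H$ is invariant and ergodic. We write $\nu(f)=\int f\,d\nu$. The norm of $L^2(\mu)$ is $\|\cdot\|$, and $\mathbf D$ denotes variance. Integrands may be complex.

**Definition 2.1** A continuous $F:H\to\mathbb R$ belongs to $\mathbf C^2(H)$ if there are continuous functions $f_1$ on $H\times D$ and $f_2$ on $H\times D^2$ such that, for all $\nu,\nu'\in H$ and $\nu_\tau=\nu+\tau(\nu'-\nu)$, $0\le\tau\le1$,

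$$\frac{d}{d\tau}F(\nu_\tau)=\int f_1(\nu_\tau;\cdot)\,d(\nu'-\nu),\qquad \frac{d^2}{d\tau^2}F(\nu_\tau)=\int f_2(\nu_\tau;\cdot,\cdot)\,d(\nu'-\nu)^{\otimes2}.$$

This takes as a definition the kernel representation of derivatives in Golyandina and Nekrutkin (2000). The class is an algebra. It contains $\nu\mapsto\nu(f)$ for real continuous $f$, and the *quadratic functionals* $Q_k(\nu)=\int k\,d\nu^{\otimes2}$ for real continuous $k$ on $D^2$.

**Definition 2.2** An *$n$-sample* is a random vector $(\zeta_1,\dots,\zeta_n)\in D^n$ with $\mathbf E\xi_0=\mu$. It is a *$q$-block sample* if it splits into independent groups of at most $q$ points, and *stratified* if $q=1$. It is *invariant* if each $\zeta_i$ has law $\mu$ and the joint law is preserved by $\theta\times\dots\times\theta$.

The law of an invariant sample is thus an $n$-fold self-joining of $\theta$. Only the measures (1) matter to us, so we may permute any sample at random, after which every point has law $\mu$. Put

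$$m_t(F)=\mathbf EF(\xi_t)-F(\mu),\qquad s_t^2(F)=\mathbf E\big(F(\xi_t)-F(\mu)\big)^2,$$

$$v_t(f)=n\,\mathbf E|\xi_t(f)-\mu(f)|^2 .$$

The dependence on $n$ is not shown, and for invariant samples we drop the index $t$. For independent points with law $\mu$ we have $v(f)=\mathbf D_\mu f$. In general $\sqrt{v_t}$ is a seminorm on $L^2(\mu)$, and Jensen's inequality in each group gives

$$v_t(f)\le q\|f\|^2 \tag{3}$$

for a $q$-block sample. This applies to every $n$-sample with $q=n$.

**Lemma 2.1** *For every $n$-sample there is an invariant $n$-sample whose characteristics satisfy*

$$|m(F)|\le\limsup_{t\to\infty}|m_t(F)|,\qquad v(f)\le\limsup_{t\to\infty}v_t(f)$$

*for all continuous $F$ on $H$ and all $f\in L^2(\mu)$.*

**Proof.** Permute the sample at random, and take a weak limit point of the Cesàro averages of the laws of $(\theta^t\zeta_i)_{i\le n}$. It is invariant and has marginals $\mu$. Since $F(\xi_0)$ is a continuous function on $D^n$, both inequalities hold for continuous $F$ and $f$. The second extends to $L^2(\mu)$ by (3) with $q=n$. ∎

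**Lemma 2.2** *Fix $q$. Suppose that a sequence of $q$-block $n$-samples and sets of times $T_n$ satisfy $\sup_{t\in T_n}v_t(f)\to0$ for every continuous $f$. Then for every $F\in\mathbf C^2(H)$*

$$\sup_{t\in T_n}\big(|m_t(F)|+s_t^2(F)\big)=o(1/n).$$

**Proof.** We use Lindeberg's replacement method. Write $\xi_t=\sum_ja_j\eta_j$, where the $\eta_j\in H$ are the independent empirical measures of the groups. Then $\sum a_j^2\le q/n$. Put $\bar\eta_j=\mathbf E\eta_j$ and

$$\alpha_j=\sum_{i\le j}a_i\eta_i+\sum_{i>j}a_i\bar\eta_i,\qquad \omega(\nu,\nu')=\sup_{\alpha\in H}\Big|\int f_2(\alpha;\cdot,\cdot)\,d(\nu-\nu')^{\otimes2}\Big| .$$

The increment $\alpha_j-\alpha_{j-1}=a_j(\eta_j-\bar\eta_j)$ is centred and independent of $\alpha_{j-1}$. Taylor's formula therefore gives

$$|m_t(F)|\le\frac12\sum_ja_j^2\,\mathbf E\,\omega(\eta_j,\bar\eta_j).$$

The functions $f_2(\alpha;\cdot,\cdot)$ form a compact subset of $\mathbf C(D^2)$. Hence $\omega$ is continuous on the compact space $H^2$, and it vanishes on the diagonal. Let $\varphi_1,\varphi_2,\dots$ be dense in the unit ball of $\mathbf C(D)$. For each $\varepsilon>0$ there is $C_\varepsilon$ such that

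$$\omega(\nu,\nu')\le\varepsilon+C_\varepsilon\sum_l2^{-l}|\nu(\varphi_l)-\nu'(\varphi_l)|.$$

Since $v_t(\varphi)=n\sum_j a_j^2\,\mathbf D\eta_j(\varphi)$, the Cauchy–Schwarz inequality yields

$$n|m_t(F)|\le q\varepsilon+C_\varepsilon\sqrt q\,\sum_l2^{-l}\sqrt{v_t(\varphi_l)} .$$

By (3) and the hypothesis, the series tends to zero uniformly in $t\in T_n$. This proves the claim for $m_t$. Finally, $s_t^2(F)=m_t\big((F-F(\mu))^2\big)$. ∎

The next lemma is the allocation rule from Example 3 of Golyandina and Nekrutkin (2000).

**Lemma 2.3** *Let $A_1,\dots,A_L$ be disjoint Borel sets of positive measure. There is a stratified $n$-sample in which all but at most $L+n\mu(D\setminus\bigcup A_l)$ points have laws of the form $\mu(\cdot\,|A_l)$.*

**Proof.** Give the law $\mu(\cdot\,|A_l)$ to $\lfloor n\mu(A_l)\rfloor$ points. To the remaining points, if any, give the normalization of the nonnegative measure $n\mu-\sum_l\lfloor n\mu(A_l)\rfloor\mu(\cdot\,|A_l)$. ∎

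We need four facts of ergodic theory, all understood modulo null sets. A general reference is Glasner (2003). Let $\mathcal K$ be the Kronecker $\sigma$-algebra, generated by the eigenfunctions of $\theta$. Let $\Pi$ be the Pinsker $\sigma$-algebra. Write $f_{\mathcal K}=\mathbf E_\mu(f|\mathcal K)$ and $f_\Pi=\mathbf E_\mu(f|\Pi)$.

**(E1)** The factor defined by $\mathcal K$ is a rotation $z\mapsto z+a$ of a compact metrizable abelian group $Z$ with Haar measure. Every $\theta\times\theta$-invariant function in $L^2(\mu\otimes\mu)$ is $\mathcal K\otimes\mathcal K$-measurable.

**(E2)** By Rokhlin's skew product theorem, $(D,\mu)$ is isomorphic to a product of probability spaces $Z\times W$, with the first coordinate as the factor map. Either $W$ is nonatomic, or it consists of finitely many points of equal mass. In the second case we call $\theta$ a *finite extension of a rotation*.

**(E3)** There is a $\sigma$-algebra $\mathcal A$ such that the $\sigma$-algebras $\mathcal A_t=\theta^{-t}\mathcal A$, $t\in\mathbb Z$, increase with $t$, generate the Borel $\sigma$-algebra, and have intersection $\Pi$ (Rokhlin and Sinai (1961)).

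**(E4)** For every invariant pair $(\zeta,\zeta')$ and all $f,g\in L^2(\mu)$, we have $\mathbf E\,(f-f_\Pi)(\zeta)\,g_\Pi(\zeta')=0$. This follows from the conditional independence, given $\Pi$, of a system and any zero-entropy system joined to it (Glasner, Thouvenot and Weiss (2000)).

---

## 3 General results

We begin with independent strata, which may be adapted to $\theta$ and to the time horizon in any way. Let $h\in[0,\infty]$ be the entropy of $\theta$, and let $t_n\to\infty$ be integers.

**Theorem 3.1** 1. *If $\liminf(\ln n)/t_n>h$, there are stratified $n$-samples such that for every $F\in\mathbf C^2(H)$*

$$\max_{t<t_n}\big(|m_t(F)|+s_t^2(F)\big)=o(1/n).$$

2. *If stratified $n$-samples satisfy $\max_{t<t_n}v_t(f)\to0$ for every continuous $f$, then $\liminf(\ln n)/t_n\ge h$.*

**Proof.** 1. Choose $h'$ with $h<h'<\liminf(\ln n)/t_n$, and a finite Borel partition $\alpha$ into sets of diameter at most $\delta$. Consider the atoms of $\bigvee_{t<t_n}\theta^{-t}\alpha$ of measure at least $e^{-h't_n}$. Their number is at most $e^{h't_n}=o(n)$. By the Shannon–McMillan theorem their total measure tends to $1$.

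Lemma 2.3 gives samples in which all but $o(n)$ of the laws $\mu_i=\mathcal L(\zeta_i)$ are carried by sets $A$ with $\operatorname{diam}\theta^tA\le\delta$ for all $t<t_n$. Let $\delta$ tend to zero slowly enough with $n$. Then for continuous $f$

$$v_t(f)=\frac1n\sum_i\mathbf D_{\mu_i}(f\circ\theta^t)\to0$$

uniformly in $t<t_n$, and Lemma 2.2 applies.

2. By (3) the hypothesis extends to all $f\in L^2(\mu)$. Let $I$ be uniform on $\{1,\dots,n\}$ and independent of the sample, so that $\zeta_I$ has law $\mu$. Fix a finite partition $\alpha$, and let $X_t$ be the atom containing $\theta^t\zeta_I$. For $A\in\alpha$ and $p=\mathbf P(X_t=A\,|\,I)$ we have $v_t(1_A)=\mathbf E\,p(1-p)$. Since $-p\ln p\le\sqrt{p(1-p)}$, the conditional Shannon entropy satisfies

$$\operatorname{Ent}(X_t|I)\le\sum_{A\in\alpha}\sqrt{v_t(1_A)} .$$

Hence

$$t_n\,h(\theta,\alpha)\le\operatorname{Ent}(X_0,\dots,X_{t_n-1})\le\operatorname{Ent}(I)+\sum_{t<t_n}\operatorname{Ent}(X_t|I)=\ln n+o(t_n).$$

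Divide by $t_n$, pass to the limit, and take the supremum over $\alpha$. ∎

Now we allow any dependence and an infinite horizon.

**Theorem 3.2** *The following conditions are equivalent.*

(a) *There is a sequence of $n$-samples with $\sup_{t\ge0}\big(|m_t(F)|+s_t^2(F)\big)=o(1/n)$ for every $F\in\mathbf C^2(H)$.*

(b) *There is a sequence of $n$-samples with $\sup_{t\ge0}v_t(f)\to0$ for every continuous $f$, and $\sup_{t\ge0}|m_t(Q_k)|=O(1/n)$ for every continuous $k$.*

(c) *$\theta$ is a finite extension of a rotation.*

**Proof.** Condition (a), applied to linear and quadratic functionals, gives (b).

(b) ⇒ (c). If $\mu$ has an atom, it is carried by one periodic orbit and (c) holds. So let $\mu$ be nonatomic. By Lemma 2.1 we may take the samples invariant. Consider the signed measures

$$\sigma_n=n\big(\mathbf E\,\xi_0\otimes\xi_0-\mu\otimes\mu\big)$$

on $D^2$. We have $\sigma_n(k)=n\,m(Q_k)$, so by the Banach–Steinhaus theorem their total variations are bounded by a constant $C$. Also $\sigma_n(f\otimes f)=v(f)$ for real $f$.

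Let $\Delta=\mathcal L(\zeta_1,\zeta_1)$ be the diagonal measure. The terms with equal indices give $n\,\mathbf E\,\xi_0\otimes\xi_0\ge\Delta$, and the diagonal is a $\mu\otimes\mu$-null set. Therefore the Jordan decomposition satisfies

$$\sigma_n^+\ge\Delta,\qquad\sigma_n^-\le n\,\mu\otimes\mu. \tag{4}$$

The bijection $\theta\times\theta$ preserves $\sigma_n$, hence also $\sigma_n^-$. So $\sigma_n^-$ has a bounded invariant density, which is $\mathcal K\otimes\mathcal K$-measurable by (E1). Its two marginals are invariant and absolutely continuous with respect to $\mu$. By ergodicity both equal $c_n\mu$, with $c_n\le C$. By the Cauchy–Schwarz inequality,

$$\sigma_n^-(f\otimes f)=\sigma_n^-(f_{\mathcal K}\otimes f_{\mathcal K})\le C\|f_{\mathcal K}\|^2 .$$

For continuous $f\ge0$ we now obtain from (4)

$$\|f\|^2=\Delta(f\otimes f)\le\sigma_n^+(f\otimes f)\le v(f)+C\|f_{\mathcal K}\|^2 .$$

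Letting $n\to\infty$ and then approximating in $L^2$, we find that

$$\|f\|^2\le C\|f_{\mathcal K}\|^2\quad\text{for all nonnegative } f\in L^2(\mu). \tag{5}$$

If the space $W$ in (E2) were nonatomic, we could take $f=1_{Z\times B}$ with $B\subset W$ of any small measure $\varepsilon>0$. Then (5) would read $\varepsilon\le C\varepsilon^2$, which is false for small $\varepsilon$. Thus $W$ is finite.

(c) ⇒ (a). Let $W$ have $q$ points, and let $\mu_z$ be the uniform distribution on the fibre over $z\in Z$. Then $\mu=\int\mu_z\,dz$, and $\theta$ carries $\mu_z$ to $\mu_{z+a}$ for almost all $z$. Give $Z$ a translation-invariant metric.

Write $n=qN+r$ with $0\le r<q$. By Lemma 2.3 there are stratified $N$-samples $z_1,\dots,z_N$ of the Haar measure in which all but $o(N)$ strata have diameters tending uniformly to zero. Our sample consists of all points of the fibres over $z_1,\dots,z_N$, together with $r$ independent points of law $\mu$. It is a $q$-block $n$-sample. For continuous $f$ and $\psi(z)=\mu_z(f)$,

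$$v_t(f)\le q\,V_N(\psi)+\frac qn\|f\|^2,\qquad V_N(\psi)=\sup_{z\in Z}\frac1N\sum_{j=1}^N\mathbf D\,\psi(z_j+z).$$

The seminorm $\sqrt{V_N}$ is bounded by the norm of $L^2(Z)$, and it tends to zero on continuous functions. So it tends to zero on all of $L^2(Z)$. Hence $\sup_tv_t(f)\to0$, and Lemma 2.2 gives (a). ∎

We turn to linear functionals, with no restriction on the bias of nonlinear ones. The following *grouping rule* will be used.

Given $y_1,\dots,y_n\in[0,1]$, divide $[0,1]$ into $L=\lceil\sqrt n\,\rceil$ equal intervals and group the indices by the interval containing $y_i$. For a group of size $b$, divide a second copy of $[0,1]$ into $b$ equal cells and draw an independent uniform point in each. Assign these points, in uniformly random order, to the indices of the group as $U_i$. Different groups are treated independently. Each $U_i$ is then uniform on $[0,1]$, whatever $y_1,\dots,y_n$ are.

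**Lemma 3.1** *Let $\rho$ be a probability measure on $[0,1]$, and let $g\in L^2(\rho\otimes du)$ satisfy $\int_0^1g(y,u)\,du=0$ for almost all $y$. Put*

$$\beta_n(g)=\sup\frac1n\,\mathbf E\Big|\sum_{i=1}^ng(Y_i,U_i)\Big|^2,$$

*where the supremum is over all joint laws of $(Y_i)$ with marginals $\rho$, and $(U_i)$ is produced from $(Y_i)$ by the grouping rule. Then $\beta_n(g)\le2\|g\|^2$ and $\beta_n(g)\to0$.*

**Proof.** The inequality is a form of the bound of Owen (1997) for Latin hypercubes. Condition on $(Y_i)$ and consider a group of size $b\ge2$. Let $g_i=g(Y_i,\cdot)$, and let $g_i^*$ be the step function obtained by averaging $g_i$ over the cells. For $i\ne j$ the pair $(U_i,U_j)$ is uniform on the set of pairs lying in different cells. So

$$\mathbf E\,g_i(U_i)\overline{g_j(U_j)}=-\frac{\langle g_i^*,g_j^*\rangle}{b-1},$$

and summing over the group gives

$$\mathbf E\Big|\sum g_i(U_i)\Big|^2=\sum\|g_i\|^2+\frac{\sum\|g_i^*\|^2-\|\sum g_i^*\|^2}{b-1}\le2\sum\|g_i\|^2 .$$

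The final bound also holds for $b=1$. The group sums are conditionally centred and independent, so $\beta_n(g)\le2\|g\|^2$.

Since $\sqrt{\beta_n}$ is a seminorm, it remains to prove convergence on a dense set. Let $g$ be $M$-Lipschitz on $[0,1]^2$, with zero $u$-mean for every $y$. Replace $y$ by the midpoint of its interval, which changes $g$ by at most $M/L$. For the new function, the sum over a group of size $b$ is centred and has variance at most $b(M/b)^2\le M^2$. Hence

$$\sqrt{\beta_n(g)}\le\sqrt2\,M/L+M\sqrt{L/n}\to0. \qquad ∎$$

Denote the best time-uniform normalized variance by

$$\gamma_n(f)=\inf\ \sup_{t\ge0}v_t(f),$$

the infimum being over all $n$-samples. By Lemma 2.1 it equals the infimum of $v(f)$ over invariant $n$-samples.

**Theorem 3.3** *For each $f\in L^2(\mu)$ there are numbers $\varepsilon_n(f)\to0$ such that the following holds.*

1. $\gamma_n(f_\Pi)\le\gamma_n(f)\le\gamma_n(f_\Pi)+\varepsilon_n(f)$.

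2. *There is a single sequence of invariant $n$-samples with $v(f)\le\mathbf D_\mu f_\Pi+\varepsilon_n(f)$ for all $f\in L^2(\mu)$.*

**Proof.** For an invariant sample, (E4) gives $v(f)=v(f_\Pi)+v(f-f_\Pi)$. This proves the left inequality in 1.

For the rest, let $x=(x_1,\dots,x_n)$ be any invariant sample, with normalized variance $v^x$. We construct an invariant sample with

$$v(f)\le v^x(f_\Pi)+\varepsilon_n(f)\quad\text{for all }f\in L^2(\mu), \tag{6}$$

where $\varepsilon_n$ does not depend on $x$. Minimizing over $x$ then completes 1, and independent $x_i$ give 2.

Let $y:D\to[0,1]$ be a Borel function generating the $\sigma$-algebra $\mathcal A$ of (E3). Let $\rho$ be its law and put $y_s=y\circ\theta^s$. Since $y_s$ determines all earlier terms, $(y_s)$ is a stationary Markov chain under $\mu$. Choose a Borel map $\Psi$ such that $\Psi(y,U)$, with $U$ uniform, has the transition law from $y$. Since $(y_s)_{s\ge0}$ generates the Borel $\sigma$-algebra, there is a Borel map $\Lambda$ with $\Lambda\big((y_s(z))_{s\ge0}\big)=z$ for $\mu$-almost all $z$.

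Put $Y_{i,0}=y(x_i)$. For $s\ge1$, produce $(U_{i,s})_i$ from $(Y_{i,s-1})_i$ by the grouping rule, using fresh randomness, and set

$$Y_{i,s}=\Psi(Y_{i,s-1},U_{i,s}).$$

Each $U_{i,s}$ is uniform given $x$ and all earlier steps. So for each $i$ the sequence $(Y_{i,s})_{s\ge0}$ has the law of $(y_s)_{s\ge0}$. Consequently $\zeta_i=\Lambda\big((Y_{i,s})_{s\ge0}\big)$ has law $\mu$, and $y_s(\zeta_i)=Y_{i,s}$ almost surely.

For $j\in\mathbb Z$ write

$$\mathbf E_\mu(f|\mathcal A_j)-\mathbf E_\mu(f|\mathcal A_{j-1})=b_j(y_j),\qquad g_j(y,u)=b_j(\Psi(y,u)).$$

Each $g_j$ has zero $u$-mean, and $\sum_j\|g_j\|^2=\|f-f_\Pi\|^2$. By Lemma 3.1 and dominated convergence,

$$\varepsilon_n(f):=\sum_{j\in\mathbb Z}\beta_n(g_j)\to0 .$$

Let $f^{(t)}=\mathbf E_\mu(f|\mathcal A_{-t})$. The function $f^{(t)}\circ\theta^t$ is $\mathcal A$-measurable, so it takes the same value at $\zeta_i$ and $x_i$. The martingale expansion of $f$ therefore gives, in $L^2$,

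$$\sum_if(\theta^t\zeta_i)=\sum_if^{(t)}(\theta^tx_i)+\sum_{s\ge1}\sum_ig_{s-t}(Y_{i,s-1},U_{i,s}).$$

The term with index $s$ has zero conditional mean given $x$ and the earlier steps. So these terms are orthogonal to each other and to functions of $x$. Using the invariance of $x$, we get

$$v_t(f)\le v^x(f^{(t)})+\varepsilon_n(f).$$

As $t\to\infty$, we have $f^{(t)}\to f_\Pi$ in $L^2(\mu)$, and so $v^x(f^{(t)})\to v^x(f_\Pi)$ by (3). Lemma 2.1 now gives (6). ∎

Recall that $\theta$ is a *K-automorphism* if $\Pi$ is trivial and $\mu$ is not a point mass.

**Corollary 3.1** *Let $\theta$ be a K-automorphism.*

1. *There are invariant $n$-samples with $v(f)\to0$ for every $f\in L^2(\mu)$. For them $|m(F)|+s^2(F)=o(1/n)$ whenever $F(\nu)=\Phi(\nu(\varphi_1),\dots,\nu(\varphi_r))$ with $\Phi\in\mathbf C^2(\mathbb R^r)$ and real continuous $\varphi_j$.*

2. *If a sequence of $n$-samples has $\sup_tv_t(f)\to0$ for all continuous $f$, then $\limsup_n\,n\sup_t|m_t(Q_k)|=\infty$ for some continuous $k$.*

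**Proof.** The first claim is Theorem 3.3 with constant $f_\Pi$. The vector $X=(\xi_0(\varphi_j)-\mu(\varphi_j))_{j\le r}$ is bounded and centred, and $\mathbf E|X|^2=o(1/n)$. Taylor's formula gives the claim about $F$. A finite extension of a rotation has zero entropy and so is not a K-automorphism. Thus 2 follows from Theorem 3.2. ∎

---

## 4 Particular systems

### 4.1 Horocycle maps

Let $\Gamma$ be a cocompact lattice in $G=PSL_2(\mathbb R)$. Let $D=\Gamma\backslash G$, with its $G$-invariant probability measure $\mu$, and put

$$\theta x=xu_1,\qquad u_s=\begin{pmatrix}1&s\\0&1\end{pmatrix}.$$

The flow $x\mapsto xu_s$ is mixing and has zero entropy, so here $f_\Pi=f$.

**Theorem 4.1** 1. *If $\Gamma$ is not arithmetic, there is a nonconstant complex $f\in\mathbf C^\infty(D)$ with $\gamma_n(f)=\mathbf D_\mu f$ for every $n$.*

2. *If $\Gamma$ is arithmetic, there are invariant $n$-samples, $n\ge1$, with $v(f)\to0$ for every $f\in\mathbf C^\infty(D)$.*

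**Proof.** 1. By Margulis (1991), the commensurator $\Gamma_0$ of a nonarithmetic lattice is a lattice. It contains $\Gamma$ and is its own commensurator. Samples project to $\Gamma_0\backslash G$ and functions lift from there, so we may assume $\Gamma=\Gamma_0$. For such a lattice, Ratner (1983) proved that every ergodic two-fold self-joining of the flow is either $\mu\otimes\mu$ or the law of $(x,xu_s)$ for some $s\in\mathbb R$.

The same list holds for $\theta$. Indeed, let $\lambda$ be an ergodic self-joining of $\theta$. The average of its translates by $u_s\times u_s$, $0\le s\le1$, is an ergodic self-joining of the flow, so it is on the list. Every measure on the list is mixing, and hence extreme among the $\theta\times\theta$-invariant probability measures. Therefore almost all the translates equal their average, and so does $\lambda$.

The Laplacian on the compact quotient of the hyperbolic plane by $\Gamma$ has an eigenvalue greater than $1/4$. Hence the centred functions in $L^2(\mu)$ contain a principal series representation of $G$ (Gelfand, Graev and Pyatetskii-Shapiro (1969)). This representation has a model on $L^2(\mathbb R)$ in which $u_s$ acts as translation by $s$ and all functions in $\mathbf C_c^\infty(\mathbb R)$ are smooth vectors. Let $f$ correspond to a nonzero $\psi\in\mathbf C_c^\infty(\mathbb R)$ with $\psi\ge0$. Then $f\in\mathbf C^\infty(D)$, $\mu(f)=0$, and

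$$\int f(xu_s)\overline{f(x)}\,\mu(dx)=\int\psi(\tau+s)\psi(\tau)\,d\tau\ge0\quad\text{for all }s .$$

By ergodic decomposition, $\mathbf Ef(\zeta_i)\overline{f(\zeta_j)}\ge0$ for any two points of any invariant sample. So $v(f)\ge\|f\|^2$, with equality for independent points.

2. We use the standard description of arithmetic lattices in $G$, see Morris (2015). There are a totally real field of degree $r$, a quaternion algebra $B$ over it, and an order $\mathcal O\subset B$ with the following properties. First,

$$B_{\mathbb R}=B\otimes_{\mathbb Q}\mathbb R\cong M_2(\mathbb R)\times\mathbb H^{r-1},$$

where $\mathbb H$ denotes the Hamilton quaternions, and $\mathcal O$ is an additive lattice in this space of dimension $d=4r$. Let $\operatorname{nr}:B_{\mathbb R}\to\mathbb R^r$ be the reduced norm. Let $B_+$ be the open group where all its components are positive, and $B^1$ the subgroup where they all equal $1$. Let $p:B_+\to G$ take the first component modulo scalars. Then $p$ is two-to-one on $\mathcal O^1=\mathcal O\cap B^1$, and $\Gamma_1=p(\mathcal O^1)$ is commensurable with $\Gamma$. Finally, $p(b)$ commensurates $\Gamma_1$ for every $b\in\mathcal O\cap B_+$.

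*Reductions.* It is enough to find invariant samples of some sizes $n_1,n_2,\dots$ whose normalized variances $v^{(l)}(f)$ tend to zero for every smooth $f$. Indeed, take $\lfloor n/n_l\rfloor$ independent copies of the $l$-th sample and complete them with independent points. Then

$$v(f)\le v^{(l)}(f)+\frac{n_l}{n}\,\mathbf D_\mu f,$$

and we let $l$ grow slowly with $n$.

We may also assume $\Gamma=\Gamma_1$. To see this, write $\Gamma_1$ as a disjoint union of $q$ cosets $(\Gamma\cap\Gamma_1)a_i$. Replace each point $\Gamma_1g$ of an invariant sample by the $q$ points $\Gamma a_ig$, and permute at random. The result is an invariant sample on $D$. Its normalized variance for $f$ is $1/q$ times that of the old sample for the smooth function $\Gamma_1g\mapsto\sum_if(\Gamma a_ig)$.

*A summation formula.* Regard functions on $D$ as left $\Gamma$-invariant functions on $G$. Let $J$ be a set of representatives for the orbits of $\mathcal O^1$ acting on $\mathcal O\cap B_+$ by left multiplication. For $w\in\mathbf C_c^\infty((0,\infty)^r)$ and $R\ge1$ put

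$$w_b=w(R^{-2}\operatorname{nr}b),\qquad I(w)=\int w(a)\,a_1\cdots a_r\,da .$$

We claim that $w_b\ne0$ for only finitely many $b\in J$, and that for smooth $\varphi$ on $D$

$$\sum_{b\in J}w_b\,\varphi(p(b)g)=cR^dI(w)\,\mu(\varphi)+O_w\big(\|\varphi\|_{\mathbf C^{d+1}}\big), \tag{7}$$

uniformly in $g\in G$ and $R\ge1$. The constant $c>0$ does not depend on $w$ or $\varphi$.

Choose a nonnegative $\chi\in\mathbf C_c^\infty(G)$ with $\sum_{\gamma\in\Gamma}\chi(\gamma g)=1$ for all $g$. Define

$$\Phi(b)=w(\operatorname{nr}b)\,\chi(p(b))\,\varphi(p(b))$$

on $B_+$, and $\Phi=0$ elsewhere. Since $p$ is proper on $B^1=SL_2(\mathbb R)\times SU(2)^{r-1}$, we have $\Phi\in\mathbf C_c^\infty(B_{\mathbb R})$. Lift $g$ to $\tilde g\in B^1$. Summing first over each orbit gives

$$\sum_{b\in\mathcal O}\Phi(b\tilde g/R)=2\sum_{b\in J}w_b\,\varphi(p(b)g). \tag{8}$$

For $\varphi=1$, every orbit with $w_b\ne0$ contributes a nonzero term on the left. This proves the finiteness.

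Right multiplication by $\mathcal O^1$ permutes the orbits and preserves the norm. So the right side of (8) is $\Gamma$-invariant in $g$, and we may confine $g$ to a compact set. The functions $b\mapsto\Phi(b\tilde g)$ then have supports in a fixed compact set and $\mathbf C^{d+1}$-norms $O_w(\|\varphi\|_{\mathbf C^{d+1}})$. Apply Poisson summation to the left side of (8). The nonzero frequencies contribute $O_w(R^dR^{-d-1}\|\varphi\|_{\mathbf C^{d+1}})$. The zero frequency contributes a fixed positive multiple of $R^d\int\Phi$.

In the coordinates $b=\sqrt a\,b^1$, with $a\in(0,\infty)^r$ and $b^1\in B^1$, Lebesgue measure is a multiple of $a_1\cdots a_r\,da\,db^1$, where $db^1$ is Haar measure. Thus $\int\Phi$ is a fixed positive multiple of $I(w)\mu(\varphi)$. This proves (7).

*Removing the weights.* Let $0\le w\le1$, $w\not\equiv0$, and let $R$ be large. The group

$$\Gamma'=\bigcap_{b\in J,\ w_b>0}p(b)^{-1}\Gamma p(b)$$

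is a lattice. Let $\Gamma'g$ be uniformly distributed in $\Gamma'\backslash G$, and put $z_b=\Gamma p(b)g$. The maps $\Gamma'g\mapsto z_b$ are well defined and commute with right translations. Hence $(z_b)_{b\in S}$ is an invariant sample for every nonempty $S\subset\{b\in J:w_b>0\}$.

Give $D$ a Riemannian metric with volume $\mu$. Let $e_1,e_2,\dots$ be an orthonormal basis of the centred functions consisting of Laplace eigenfunctions, ordered by eigenvalue. Their $\mathbf C^{d+1}$-norms grow polynomially, so we can fix $M>1$ with $\sum_jj^{-M}\|e_j\|^2_{\mathbf C^{d+1}}<\infty$. Put $C_0=\sum_jj^{-M}$ and

$$V(S)=\sum_jj^{-M}\,\mathbf E\Big|\sum_{b\in S}e_j(z_b)\Big|^2 .$$

Choose $S$ at random, including each $b$ independently with probability $w_b$. Then

$$\mathbf E_SV(S)=\sum_jj^{-M}\,\mathbf E\Big|\sum_bw_be_j(z_b)\Big|^2+C_0\sum_b(w_b-w_b^2).$$

Apply (7) with $\varphi=e_j$ and weight $w$, and with $\varphi=1$ and the weights $w-w^2$ and $w$. We obtain

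$$\mathbf E_SV(S)=C_0\,cR^dI(w-w^2)+O_w(1),\qquad\mathbf E_S|S|=cR^dI(w)+O_w(1).$$

Given $\varepsilon>0$, choose $w$ so close to the indicator of a cube that $C_0I(w-w^2)<\varepsilon I(w)$. For large $R$ we then have $\mathbf E_SV(S)<\varepsilon\,\mathbf E_S|S|$. So some $S$, necessarily nonempty, has $V(S)<\varepsilon|S|$.

For the corresponding sample, $\sum_jj^{-M}v(e_j)<\varepsilon$. If $f=\mu(f)+\sum_jc_je_j$, then

$$v(f)\le\Big(\sum_j|c_j|\sqrt{v(e_j)}\Big)^2\le\varepsilon\sum_jj^M|c_j|^2 .$$

The last series converges for every smooth $f$, and $M$ does not depend on $\varepsilon$. Letting $\varepsilon\to0$ gives the required samples. ∎

### 4.2 Examples

**Example 1. The Thue–Morse shift.** Let $D\subset\{-1,1\}^{\mathbb Z}$ be the Thue–Morse subshift with its unique invariant measure. Its Kronecker factor is the dyadic odometer, with fibres $\{x,-x\}$ (Keane (1968)). By the proof of Theorem 3.2, antithetic pairs over a stratified sample of the odometer keep all errors $o(1/n)$ forever.

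No sequence satisfying (2) does so. Take $f(x)=x_0$, for which $f_{\mathcal K}=0$ and

$$v_t(f)=1+(n-1)\int f(\theta^tx)f(\theta^tx')\,\mathcal P_2^{(n)}(dx\,dx').$$

By (E1) and the ergodic theorem, the time averages of the integrand tend to zero $\mu\otimes\mu$-almost everywhere. Under (2), the part of $\mathcal P_2^{(n)}$ singular to $\mu\otimes\mu$ has mass $o(1/n)$. Hence $\sup_tv_t(f)\ge1-o(1)$.

**Example 2. The skew shift.** Let $\theta(x,y)=(x+a,y+x)$ on the two-dimensional torus with Lebesgue measure, where $a$ is irrational. The entropy is zero, so by Theorem 3.1 stratification can last $C\ln n$ steps for any $C$. The Kronecker factor is the first coordinate, and its fibres are circles. By Theorem 3.2, no sequence of samples keeps the gain forever for all $F\in\mathbf C^2(H)$.

**Example 3. The automorphism of the Introduction.** This is a K-automorphism with $h=\ln\frac{3+\sqrt5}{2}$. Since $|l(t)|$ grows like $e^{ht}$, square strata lose their advantage near $t=(\ln n)/(2h)$. By Theorem 3.1, the best independent strata last asymptotically twice as long. By Corollary 3.1, a single sequence of dependent samples has variance $o(1/n)$ at all times for every square-integrable integrand, and any such sequence has a quadratic functional whose bias is not $O(1/n)$ uniformly in time.

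---

## References

1. Bourgain, J., Sarnak, P. and Ziegler, T. (2013). Disjointness of Moebius from horocycle flows, In *From Fourier Analysis and Number Theory to Radon Transforms and Geometry*, Springer, 67–83.

2. Clozel, L., Oh, H. and Ullmo, E. (2001). Hecke operators and equidistribution of Hecke points, *Inventiones Mathematicae*, **144**, 327–351.

3. Craiu, R.V. and Meng, X.-L. (2005). Multiprocess parallel antithetic coupling for backward and forward Markov chain Monte Carlo, *Annals of Statistics*, **33**, 661–697.

4. Du, J., Dick, J., Pan, Z. and Zhu, H. (2026). Fixed-horizon error rates for Array-RQMC Metropolis–Hastings, arXiv:2610.36431.

5. Gelfand, I.M., Graev, M.I. and Pyatetskii-Shapiro, I.I. (1969). *Representation Theory and Automorphic Functions*, Saunders.

6. Gerber, M. (2025). Safety of particle filters: some results on the time evolution of particle filter estimates, arXiv:2503.21334.

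7. Gerber, M. and Chopin, N. (2015). Sequential quasi Monte Carlo, *Journal of the Royal Statistical Society B*, **77**, 509–579.

8. Glasner, E. (2003). *Ergodic Theory via Joinings*, American Mathematical Society.

9. Glasner, E., Thouvenot, J.-P. and Weiss, B. (2000). Entropy theory without a past, *Ergodic Theory and Dynamical Systems*, **20**, 1355–1370.

10. Godement, R. and Jacquet, H. (1972). Zeta functions of simple algebras, *Lecture Notes in Mathematics*, **260**, Springer.

11. Golyandina, N. and Nekrutkin, V. (2000). Estimation errors for functionals on measure spaces, In *Advances in Stochastic Simulation Methods*, Birkhäuser.

12. Katok, A. (1980). Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, *Publications Mathématiques de l'IHÉS*, **51**, 137–173.

13. Keane, M. (1968). Generalized Morse sequences, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **10**, 335–353.

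14. L'Ecuyer, P., Lécot, C. and Tuffin, B. (2008). A randomized quasi-Monte Carlo simulation method for Markov chains, *Operations Research*, **56**, 958–975.

15. Lubotzky, A., Phillips, R. and Sarnak, P. (1986). Hecke operators and distributing points on the sphere I, *Communications on Pure and Applied Mathematics*, **39**, S149–S186.

16. Margulis, G.A. (1991). *Discrete Subgroups of Semisimple Lie Groups*, Springer.

17. Morris, D.W. (2015). *Introduction to Arithmetic Groups*, Deductive Press.

18. Owen, A.B. (1997). Monte Carlo variance of scrambled net quadrature, *SIAM Journal on Numerical Analysis*, **34**, 1884–1910.

19. Ratner, M. (1983). Horocycle flows, joinings and rigidity of products, *Annals of Mathematics*, **118**, 277–313.

20. Rokhlin, V.A. and Sinai, Ya.G. (1961). Construction and properties of invariant measurable partitions, *Doklady Akademii Nauk SSSR*, **141**, 1038–1041 (in Russian).
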